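# Heisenberg-limited many-body Hamiltonian learning with two global fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutkiewicz, O'Brien and Schuster showed that a low-intersection Hamiltonian can be learned at the Heisenberg limit when each of its terms is tunable, and asked whether global control is enough. We show that two global single-qubit fields suffice: a uniform transverse field, and a longitudinal field with a fixed spatial profile. Their strength and switching rate are independent of the number of qubits $N$ and the precision $\epsilon$. The experiments are non-adaptive, start in $|0\cdots0\rangle$, and end with a computational basis measurement. Every low-intersection Hamiltonian is learned in total evolution time $\mathrm{poly}(N)/\epsilon$, and also in time $\mathcal O(\epsilon^{-1-\gamma}\log N)$ for any prescribed $\gamma>0$. On lattices the time is $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)\log N$. Conversely, one global single-qubit field, or any number of uniform fields, requires time $\Omega(\epsilon^{-2})$ in the worst case.

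---

Estimating a Hamiltonian parameter to precision $\epsilon$ takes a total evolution time of at least order $\epsilon^{-1}$. In an interacting system, whether this Heisenberg limit is attainable depends on what can be done while the system evolves. Dutkiewicz, O'Brien and Schuster [1] showed that broad classes of Hamiltonians require time of order $\epsilon^{-2}$ without control. They also attained the Heisenberg limit by continuously subtracting the current estimate of the Hamiltonian. This needs one tunable coupling for every unknown term, including the multi-qubit terms. They left open whether single-qubit controls, or global controls such as those of nuclear magnetic resonance, can take its place.

Single-qubit control has since received much attention [2–4]. These protocols address qubits individually. Those that scale to large systems also use a field strength or pulse rate that grows with $1/\epsilon$ or $N$. Protocols without individual addressing have remained at the standard quantum limit [5].

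In this work we answer the question for global control. We replace the extensive set of controls in Ref. [1] by two fixed sums of single-qubit operators, switched on and off at constant strength and constant rate. We also show that two is the smallest possible number, and that the fields cannot both be uniform.

## 1 Background and problem definition

The unknown Hamiltonian acts on $N\ge2$ qubits and has the form
$$H(\mathbf u)=\sum_{a=1}^{N_p}u_aP_a,\qquad |u_a|\le1,$$
where the $P_a$ are known, distinct, non-identity Pauli operators. It is *low-intersection*: each $P_a$ acts on at most $k=\mathcal O(1)$ qubits, and each qubit belongs to $\mathcal O(1)$ terms. It is a *lattice Hamiltonian* if the qubits fill a box in $\mathbb Z^D$ and each term has $\ell_\infty$-diameter at most $\xi$, with $D,\xi=\mathcal O(1)$.

In the *global control* model the system evolves under
$$H(\mathbf u)+f(t)\sum_jX_j+g(t)\sum_j\omega_jZ_j,\qquad f(t),g(t)\in\{0,\pm\nu\}.\tag{1}$$
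At most one field is on at a time, and each setting is held for a time of at least $1/\nu$. The unknown Hamiltonian is always on. The *profile* $\omega\in[1,2]^N$ is part of the apparatus. It may depend on the list $\{P_a\}$, but not on $\mathbf u$, on $\epsilon$, or on the experiment.

As in Ref. [1], the cost $T$ is the evolution time summed over all experiments. The goal is a root-mean-square (RMS) error of at most $\epsilon$ in every parameter. Estimators need not be unbiased.

## 2 Results

We state the results here and give formal versions and proofs in the appendices.

**Theorem 1 (informal).** *Fix $\gamma>0$. There are a constant field strength $\nu$ and a profile $\omega$ with which a low-intersection Hamiltonian can be learned to any RMS error $\epsilon$ under global control. The experiments are non-adaptive, start in $|0\cdots0\rangle$, and are measured in the computational basis. Each of the following costs is achievable:*

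- *(a) $T=\mathrm{poly}(N)\,\epsilon^{-1}$;*
- *(b) $T=\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)\log N$ for lattice Hamiltonians;*
- *(c) $T=\mathcal O(\epsilon^{-1-\gamma}\log N)$.*

Part (a) gives the $\epsilon^{-1}$ scaling of Theorem 1 of Ref. [1], for the same Hamiltonians, with two controls in place of $N_p$. Parts (b) and (c) keep that algorithm's logarithmic dependence on $N$.

The main difficulty is that global addressing is slow. Resolving nearby values of $\omega_j$ takes much longer than the interactions need to scramble the system. The interactions must therefore be removed to high accuracy, and doing so itself requires addressing.

We improve both abilities together in a recursion (Appendix B). An approximate time reversal of the unknown evolution gives addressed gates. Addressed gates give a decoupling cycle, and this cycle gives a better time reversal. Each round reads its pulse patterns from the next digit of the numbers $\omega_j$.

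Cancelling all errors on $w$ qubits takes a time exponential in $w$, which is too slow for this recursion. We instead cancel *most* errors. We measure an error by summing the $s$-th powers of its components, for a small constant $s$. A cycle of length $M$ then enlarges the contribution of a surviving component by only $M^s$, while the surviving fraction is an inverse power of $M$. This makes the recursion converge on every bounded-degree graph.

The resulting gates are used to perform Ramsey spectroscopy on many qubits at once (Appendix C).

Our second result shows that Eq. (1) cannot be simplified in the two most natural ways.

**Theorem 2 (informal).** *Suppose the only control is one fixed sum of single-qubit operators with a time-dependent amplitude, or a spatially uniform magnetic field with time-dependent strength and direction. Then learning requires $T=\Omega(\epsilon^{-2})$ in the worst case. This holds for unbounded control strength, adaptive experiments, and arbitrary states and measurements.*

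## 3 Comparison to previous work

**Control needed for the Heisenberg limit:** The table compares the closest results. Times are for constant failure probability or for RMS error.

| Work | Controls | Control strength or rate | Total time |
|---|---|---|---|
| Dutkiewicz et al. [1] | all $N_p$ terms, static, adaptive | $\mathcal O(1)$ | $\mathcal O(\epsilon^{-1}\log N)$ |
| Huang et al. [6] | addressed instantaneous pulses | $\mathrm{poly}(1/\epsilon)$ | $\mathcal O(\epsilon^{-1}\log N)$ |
| Bakshi et al. [7] | multi-qubit gates, adaptive | $\mathcal O(1)$ | $\mathcal O(\epsilon^{-1}\log N)$ |
| Brahmachari et al. [2] | addressed static fields | $\mathcal O(1)$ | $\mathcal O(\epsilon^{-1})$ for $N=\mathcal O(1)$ |
| Shin and Tong [4] | addressed instantaneous gates | $\tilde{\mathcal O}(N)$ | $\tilde{\mathcal O}(N/\epsilon)$ |
| Shin et al. [3] | addressed static fields | $\mathrm{polylog}(1/\epsilon)$ | $\mathcal O(\epsilon^{-1}\log^D(1/\epsilon)\log^2N)$ on lattices |
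| This work | two switched global fields | $\mathcal O(1)$ | Theorem 1 |

Relative to Ref. [3], we reduce the number of controls from extensive to two and make their strength constant. We also cover all bounded-degree graphs and remove addressed preparation and measurement. In exchange, our fields are time-dependent and our polylogarithmic factor is larger.

**Learning without addressing:** Gong et al. [5] learn generic two-local Hamiltonians from uniform preparations and measurements in time $\tilde{\mathcal O}(\mathrm{poly}(N)/\epsilon^2)$, with no control during the evolution. Theorem 1 shows what two global fields add, and it needs no genericity assumption.

**Techniques:** The spectroscopy in Appendix C is a periodically driven version of the scheme of Refs. [2,3]. From them we take the probe qubit surrounded by a buffer of twice its charge, the use of prethermalization, and the analytic inversion of the measured frequencies. The normal form follows Refs. [8,9], and the phase estimation follows Refs. [10,1].

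Appendix B builds on Eulerian decoupling [11], its combination with linear codes [12], and recursive error suppression [13,14]. It also uses Fourier synthesis for spin ensembles [15] and product formulas [16]; see Ref. [17] for high-order simulation with finite-width pulses. The use of fractional powers is borrowed from localization theory [18]. What we add is a recursion that converges uniformly in $N$ with two bounded global fields, and its application to learning. Theorem 2 adapts the unitary-equivalence argument of Ref. [1] to unitaries that commute with the controls.

## 4 Discussion

The quadratic advantage of quantum control survives when the control consists of two global switches. With one single-qubit control field, or with uniform fields only, it is lost in the worst case.

The result has several limitations. We do not obtain $\mathcal O(\epsilon^{-1}\log N)$ with no further factor. The constant $\nu$ and the exponents in (a) and (b) are large. The profile is designed and must be known accurately, and we do not bound the classical computation. It would be interesting to know whether a linear field gradient can replace the designed profile, and whether the overhead in (b) is necessary.

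## Appendix A: Preliminaries

### A.1 The control model

Fix a connected graph $G$ on the qubits, with degrees at most $\Delta=\mathcal O(1)$ and $\Delta\ge2$, in which the support of every $P_a$ is a clique. In general, join qubits that share a term and add a path through all qubits. On a lattice, join qubits within $\ell_\infty$-distance $\xi$, which we take to be a positive integer. Distances and balls refer to $G$.

The symbol $\|\cdot\|$ without subscripts is the operator norm. Constants $C$ may change from line to line, but never depend on $N$, $\epsilon$, or the recursion level.

In Appendices A–C we measure time in units of $\eta=1/\nu$ and write
$$H=\eta H(\mathbf u),\qquad \hat X=\sum_jX_j,\qquad \hat Z=\sum_j\omega_jZ_j.$$

**Definition 3 (Global control).** A *segment* is an evolution $S_F(t)=e^{-it(H+F)}$ with $F\in\{0,\pm\hat X,\pm\hat Z\}$ and $t\in[1,2]$. A *schedule* is a list of segments chosen independently of $\mathbf u$. Its *length* is the number of segments. An experiment prepares $|0\cdots0\rangle$, runs a schedule, and measures in the computational basis.

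For the analysis we allow complex parameters in the polydisc $\mathbb D=\{\mathbf u:|u_a|<2\text{ for all }a\}$. Equalities between evolutions hold up to a phase independent of $\mathbf u$.

### A.2 Majorants

A *type* is a word $\tau\in\{I,Z,\perp\}^N$ other than $I\cdots I$. Its support is the set of positions not equal to $I$. We write $j\in\tau$ for membership in the support, and $|\tau|$ for its size.

For an operator $A$, let $A_\tau$ be the sum of its Pauli terms that match $\tau$, where $\perp$ matches $X$ and $Y$. The map $A\mapsto A_\tau$ is a product of single-qubit projections. Each is a signed average of Pauli conjugations, and hence a contraction. These maps commute with conjugation of any qubit by an element of $\mathcal N$, the group of diagonal and antidiagonal $2\times2$ unitaries.

A *size function* is a monotone function $\ell$ on nonempty sets of qubits with $\ell(S)\ge|S|$ and
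$$\ell(S\cup S')\le\ell(S)+\ell(S')-|S\cap S'|\qquad\text{whenever }S\cap S'\ne\emptyset.\tag{2}$$
The size $\ell_0(S)$ of the smallest connected set containing $S$ is a size function. So is $\ell_0+J\min(\ell_0,r)$ for $J,r\ge0$. We apply size functions to types through their supports, and use $\ell=\ell_0$ unless stated otherwise.

**Definition 4 (Majorants).** A *majorant* is a family $\mathsf a=(\mathsf a_\tau)$ of nonnegative numbers. For $0<s\le1$, put
$$\|\mathsf a\|_{s,\kappa}=\max_j\Big(\sum_{\tau\ni j}\big(\mathsf a_\tau e^{\kappa\ell(\tau)}\big)^s\Big)^{1/s}.$$
For traceless $A$, write $A\prec\mathsf a$ if $\|A_\tau\|\le\mathsf a_\tau$ for all $\tau$. For a bounded, piecewise continuous, traceless path $E$, write $E\prec\mathsf a$ if $\int_0^1\|E_\tau(x)\|dx\le\mathsf a_\tau$ for all $\tau$.

The class $\mathcal U(\mathsf a)$ consists of the families $U(\mathbf u)=\mathcal T\exp(-i\int_0^1E(x;\mathbf u)dx)$ whose generator $E$ is holomorphic in $\mathbf u\in\mathbb D$, is Hermitian for real $\mathbf u$, and satisfies $E\prec\mathsf a$ throughout $\mathbb D$.

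The quantity $\|\cdot\|_{s,\kappa}$ is homogeneous, its $s$-th power is subadditive, and $\|\cdot\|_{1,\kappa}\le\|\cdot\|_{s,\kappa}$. Concatenating paths gives $\mathcal U(\mathsf a)\mathcal U(\mathsf b)\subset\mathcal U(\mathsf a+\mathsf b)$. Each class is closed under inversion and under Pauli conjugation.

Let $\mathsf h_\tau=1$ if $\ell_0(\tau)\le k$, and $\mathsf h_\tau=0$ otherwise. Its norms are bounded independently of $N$. We have $\hat X,\hat Z\prec2\mathsf h$. Every conjugate of $H(\mathbf u)$ by a product of single-qubit unitaries is $\prec C\mathsf h$.

The next lemma is a cluster expansion in the style of Ref. [19].

**Lemma 5.** *Let $0<\sigma\le1$, $\kappa-\sigma\ge1/s$ and $K=(17/(s\sigma))^{2/s}$. Suppose $K\|\mathsf a\|_{s,\kappa}\le1$. For every $\mathsf b$ there is a majorant $\mathsf a\star\mathsf b$, linear in $\mathsf b$, with*
$$\|\mathsf a\star\mathsf b\|_{s,\kappa-\sigma}\le K\|\mathsf a\|_{s,\kappa}\|\mathsf b\|_{s,\kappa}$$
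*and the following properties.*

1. *If $U$ has a generator $E\prec\mathsf a$, not necessarily Hermitian, and $A\prec\mathsf b$, then $U^{-1}AU-A\prec\mathsf a\star\mathsf b$.*
2. *If $U\in\mathcal U(\mathsf a)$ and its generator satisfies $\int_0^1E\prec\mathsf c$ on $\mathbb D$, then $U\in\mathcal U(\mathsf c+\mathsf a\star\mathsf a)$.*

By linearity, part 1 also applies to a path $A(x)\prec\mathsf b$ with an $x$-dependent $U$.

*Proof—* Expand $U^{-1}AU-A$ as a Dyson series of nested commutators, and split each operator into types. Group the terms by the type $\tau_0$ taken from $A$ and the multiplicities $m=(m_\tau)\ne0$ of the types taken from $E$. A group vanishes unless its supports are connected through overlaps. Summing over time orderings bounds its norm by
$$\mathsf b_{\tau_0}\prod_\tau\frac{(2\mathsf a_\tau)^{m_\tau}}{m_\tau!}\le\mathsf b_{\tau_0}\prod_\tau(2\mathsf a_\tau)^{m_\tau}.\tag{3}$$

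Suppose $v$ qubits are covered by more than one factor. At every other qubit the letter of the product is determined. At each of these $v$ qubits it is $\perp$ if an odd number of factors carry $\perp$, and is $I$ or $Z$ otherwise. The group therefore allows at most $2^v$ types $\tau'$. By Eq. (2), each obeys
$$\ell(\tau')\le\ell(\tau_0)+\sum_\tau m_\tau\ell(\tau)-v.$$
Define $(\mathsf a\star\mathsf b)_{\tau'}$ as the sum of the right side of Eq. (3) over the connected groups that allow $\tau'$. This gives part 1.

To bound the norm, first assume $\|\mathsf a\|_{s,\kappa},\|\mathsf b\|_{s,\kappa}\le x_0:=(s\sigma/12)^{1/s}$. Put
$$\alpha_\tau=(2\mathsf a_\tau e^{(\kappa-\sigma)\ell(\tau)})^s,\qquad\beta_\tau=(\mathsf b_\tau e^{(\kappa-\sigma)\ell(\tau)})^s,\qquad w_\tau=\alpha_\tau+\beta_\tau.$$
Then $\sum_{\tau\ni j}w_\tau e^{s\sigma|\tau|}\le s\sigma/4$. Since $2^ve^{-s(\kappa-\sigma)v}\le1$,
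$$\|\mathsf a\star\mathsf b\|^s_{s,\kappa-\sigma}\le\max_j\sum_{(\tau_0,m)}\beta_{\tau_0}\prod_\tau\alpha_\tau^{m_\tau}\le\max_j\sum_{m'}\prod_\tau w_\tau^{m'_\tau}.$$
Both sums run over connected collections covering $j$, and $m'$ is $m$ with $\tau_0$ adjoined. Summing over the positive multiplicities of a type gives at most $2w_\tau$.

Let $\mathcal Z_n(S)$ be the sum of $\prod2w_\tau$ over sets of types in which every member is linked to $S$ by a chain of at most $n$ overlapping members. Then $\mathcal Z_0=1$. Choosing a spanning forest gives
$$\mathcal Z_{n+1}(S)\le\prod_{\tau\text{ meeting }S}\big(1+2w_\tau\mathcal Z_n(\operatorname{supp}\tau)\big).$$
By induction $\mathcal Z_n(S)\le e^{s\sigma|S|/2}$. Taking $S=\{j\}$ yields $\|\mathsf a\star\mathsf b\|_{s,\kappa-\sigma}\le2^{1/s}$.

The series for $\mathsf a\star\mathsf b$ has nonnegative coefficients, is linear in $\mathsf b$, and has degree at least one in $\mathsf a$. Rescaling proves the norm bound, because $2^{1/s}x_0^{-2}\le K$.

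For part 2, let $U_\lambda(x)$ be the propagator of $\lambda E$. Then
$$\partial_\lambda U_\lambda(1)=-iU_\lambda(1)B(\lambda),\qquad B(\lambda)=\int_0^1U_\lambda(x)^{-1}E(x)U_\lambda(x)\,dx.$$
Part 1 gives $B(\lambda)\prec\mathsf c+\mathsf a\star\mathsf a$ for $\lambda\in[0,1]$. The path $x\mapsto B(1-x)$ generates $U$. ∎

Rotations outside $\mathcal N$ mix the letters $Z$ and $\perp$. This costs little if the large rotations are far apart.

**Lemma 6.** *Let $\Gamma$ be a set of qubits and $\alpha>0$. Define*
$$\mathsf a^\Gamma_{\tau'}=\sum_{\tau:\ \operatorname{supp}\tau=\operatorname{supp}\tau'}(2\alpha)^{|\{j\notin\Gamma:\ \tau_j\ne\tau'_j\}|}\,\mathsf a_\tau.$$
*If $R=\bigotimes_jR_j$ is unitary and $R_j$ is within $\alpha$ of $\mathcal N$ for $j\notin\Gamma$, then $R^{-1}\mathcal U(\mathsf a)R\subset\mathcal U(\mathsf a^\Gamma)$. Moreover:*

1. *If the points of $\Gamma$ have pairwise distances greater than $r$, and $(2\alpha)^s+2/r\le s\sigma$, then $\|\mathsf a^\Gamma\|_{s,\kappa-\sigma}\le2^{1/s}\|\mathsf a\|_{s,\kappa}$.*
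2. *If $\Gamma$ contains all qubits, then $\|\mathsf a^\Gamma\|_{1,\kappa-1}\le\|\mathsf a\|_{1,\kappa}$.*

*Proof—* Conjugation by $R$ preserves supports. At $j\notin\Gamma$, its letter-changing part has norm at most $2\alpha$. This proves the inclusion.

The contribution of $\tau$ to the $s$-th power of the norm grows by a factor of at most $2^v(1+(2\alpha)^s)^{|\tau|}$, where $v=|\Gamma\cap\operatorname{supp}\tau|$. Part 2 follows. In part 1, the balls of radius $\lfloor r/2\rfloor$ about the points of $\Gamma$ are disjoint. If $v\ge2$, a connected set containing $\operatorname{supp}\tau$ has at least $r/2$ vertices in each of $v$ such balls. Thus $v\le1+2\ell_0(\tau)/r$, and the factor is at most $2e^{s\sigma\ell_0(\tau)}$. ∎

## Appendix B: Addressed gates from two global fields

In this appendix $s$ is a small constant and $p=1/s$ is an even integer, at least 4. Constants $C$ may depend on $s,k,\Delta$. The constants hidden in exponents $\mathcal O(s)$ are absolute.

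### B.1 A small group that cancels most errors

Let $A(\tau)$ be the set of $\perp$ positions of $\tau$ if there are any, and the support of $\tau$ otherwise. Given vectors $\varphi_j\in\mathbb F_2^m$, write $\varphi(A)=\sum_{j\in A}\varphi_j$ and
$$Q(x,z)=\bigotimes_jX_j^{x\cdot\varphi_j}Z_j^{z\cdot\varphi_j},\qquad x,z\in\mathbb F_2^m.$$
If $\tau$ contains $\perp$, conjugation by $Q(0,z)$ multiplies operators of type $\tau$ by $(-1)^{z\cdot\varphi(A(\tau))}$. Otherwise, conjugation by $Q(x,0)$ multiplies them by $(-1)^{x\cdot\varphi(A(\tau))}$. Hence, for every operator $B$,
$$\sum_{x,z}Q(x,z)^{-1}B_\tau Q(x,z)=0\qquad\text{unless }\varphi(A(\tau))=0.\tag{4}$$

**Lemma 7.** *Let $w\ge1$ be an integer and $0<\rho<1$. Give the types with $\ell_0(\tau)\le w$ weights $\mu_\tau\ge0$ such that $\sum_{\tau\ni j}\mu_\tau\le1$ for every $j$. There are vectors $\varphi_j\in\mathbb F_2^m$, with $2^m\le e^{C\sqrt w}\rho^{-2}$, such that*
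$$\sum_{\tau\ni j:\ \varphi(A(\tau))=0}\mu_\tau\le\rho\qquad\text{for every }j.$$

*Proof—* Put $q=\lceil\sqrt{(2w+1)\log_2\Delta+2}\,\rceil$ and $\theta=\rho4^{-q}$. Choose $m'$ with $1/\theta<2^{m'}\le2/\theta$. We take $\varphi=(\varphi',\varphi'')$, with both halves in $\mathbb F_2^{m'}$, so $2^m\le4\cdot16^q\rho^{-2}$.

Call a set $A$ *heavy* if the types with $A(\tau)=A$ have total weight at least $\theta$, and *light* otherwise. Each qubit lies in at most $1/\theta$ heavy sets. Choose the $\varphi'_j$ in order. A heavy set forbids one value at its last qubit, so we can ensure $\varphi'(A)\ne0$ for every heavy $A$.

Choose the $\varphi''_j$ independently and uniformly. Let $W_j$ be the weight of the types $\tau\ni j$ for which $A(\tau)$ is light and $\varphi''(A(\tau))=0$. Identify sets with binary vectors, and condition on $\varphi''$ vanishing on $i<q$ given sets. Their span contains at most $2^i-1$ nonempty sets, and each light one has weight below $\theta$. On any set outside the span, $\varphi''$ vanishes with conditional probability $2^{-m'}<\theta$. The conditional mean of $W_j$ is therefore at most $2^q\theta$. Expanding the $q$-th power and applying Markov's inequality gives
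$$\mathbb E\,W_j^q\le(2^q\theta)^q,\qquad\Pr[W_j>\rho]\le2^{-q^2}.$$

The Lovász local lemma [20] states that events of probability at most $P$, each mutually independent of all but $d$ others, can all be avoided if $eP(d+1)\le1$. Here $W_j$ depends only on variables within distance $w$ of $j$, so $d+1\le\Delta^{2w+1}$. Our choice of $q$ satisfies the condition. ∎

### B.2 Selective rotations

We use Suzuki's formula [16] in the following form. For operators $B_1,\dots,B_m$ there is a product $\Phi(h)$ of at most $C_pm$ factors $e^{-ichB_i}$ that agrees with $e^{-ih\sum B_i}$ through order $h^p$. The coefficients $c\in[-1,1]$ do not depend on the operators. For Hermitian $B_i$ and real $h$, the error is at most $C_p(|h|\sum\|B_i\|)^{p+1}$.

The next lemma is the Fourier synthesis of Ref. [15], with a bound on the intermediate rotations added.

**Lemma 8.** *Let $J_0,J_1\subset[1,2]$ be at distance at least $1/\Theta$, with $\Theta\ge1$. Let $W\in\{X,Y\}$, $|\theta|\le\pi$ and $0<\delta<1$. There is a product of at most $C\Theta^6\delta^{-3s}$ factors $e^{-ixX}$ and $e^{-ix\omega Z}$, with each $x\in[-1,1]$ independent of $\omega$, such that:*

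1. *for $b\in\{0,1\}$ and $\omega\in J_b$, the product is within $\delta$ of $e^{-ib\theta W}$;*
2. *for $\omega\in J_0$, every partial product, including one that stops inside a factor, is within $\delta^s$ of a diagonal unitary.*

*Proof—* By mollification, choose $\chi$ supported in $(1/2,5/2)$, equal to $b$ on $J_b$, whose $i$-th derivative is bounded by $C\Theta^i$ for $i\le p+1$. Extend it to a $2\pi$-periodic function, even if $W=X$ and odd if $W=Y$. Set
$$X^{(l)}=e^{-il\omega Z/2}Xe^{il\omega Z/2}=\cos(l\omega)X+\sin(l\omega)Y.$$
The Fourier series of $\chi$ gives $\theta\chi(\omega)W=\sum_{l\in\mathbb Z}c_lX^{(l)}$, with real coefficients $|c_l|\le C\min(1,(\Theta/|l|)^{p+1})$. In particular $\sum|c_l|\le C\Theta$.

Truncate at $|l|\le L$ and apply $L$ steps of Suzuki's formula. Both errors are at most $C\Theta^{p+1}L^{-p}$. Take $L=\lceil C'\Theta^2\delta^{-s}\rceil$ with $C'$ large, so that their sum is at most $\delta/2$. Each exponential of $X^{(l)}$ takes $\mathcal O(L)$ allowed factors, giving $CL^3$ in total.

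For $\omega\in J_0$, the product after any whole number of steps is within $\delta/2$ of the identity. Within one step, the $X$ rotations have total angle at most $C\Theta/L\le\delta^s/2$, and the other factors are diagonal. ∎

### B.3 The recursion

**Proposition 9.** *There are absolute constants $s_0,C_0$ with the following property. Let $s\le s_0$, let $\delta_0$ be small enough in terms of $s,k,\Delta$, and let $\eta\le\delta_0/C$. Put $\delta_n=\delta_0^{(3/2)^n}$. For each $n\ge0$, give each qubit an address $g_n(j)$ from a set of size at most $\delta_n^{-s}$.*

*Then there are a profile $\omega$ and majorants $\mathsf e_n$, with $\|\mathsf e_n\|_{1,3}\le\delta_n^{1/2}$, such that the following holds. For every $n$, every $x\in[0,1]$, and every unitary $R=\bigotimes_jR_j$ with $R_j$ a function of $g_n(j)$, some schedule of length at most $\delta_n^{-C_0s}$ implements*
$$R\,U\,e^{-ixH},$$
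*where $U$ and all its conjugates by product unitaries lie in $\mathcal U(\mathsf e_n)$.*

*Proof—* Write $\|\cdot\|_\kappa$ for $\|\cdot\|_{s,\kappa}$. Set
$$\sigma_n=(n+1)^{-2},\qquad\kappa_0=p+6,\qquad\kappa_{n+1}=\kappa_n-3\sigma_n,\qquad r_n=\lceil4/(s\sigma_n)\rceil.$$
Then $\kappa_n>p+1$ for all $n$. At level $n$, greedily colour the qubits with at most $\Delta^{r_n+1}$ colours, so that qubits of equal colour are more than $r_n$ apart.

The sequence $\log(1/\delta_n)$ grows geometrically. For small $\delta_0$, each quantity below of size $\exp(C(n+1)^2)$ or $\exp(C(n+1)\sqrt{\log(1/\delta_n)})$ is therefore at most $\delta_n^{-s}$, for all $n$. This covers constants, the factor $K$ of Lemma 5 with $\sigma=\sigma_n$, and the $p$-th power of the number of colours. Similarly $(4\delta_n^s)^s\le s\sigma_n/2$.

**The profile.** The level-$n$ *label* of a qubit consists of its address, its colour, and a vector $\varphi_j\in\mathbb F_2^m$ chosen in Step 3, where $2^m\le\delta_n^{-3s}$. Encode the label as a digit $d_n(j)\in\{0,\dots,\Lambda_n-1\}$, with $\Lambda_n=\lceil\delta_n^{-5s}\rceil$. Set
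$$\omega_j=1+\sum_{n\ge0}\frac{2d_n(j)}{\Theta_n},\qquad\Theta_n=\prod_{i\le n}4\Lambda_i\le\delta_n^{-18s}.\tag{5}$$
The terms after the $n$-th sum to at most $2/(3\Theta_n)$, and $\omega_j\in[1,2]$. Two numbers of this form with different $n$-th digits are therefore at least $1/\Theta_n$ apart.

**Induction hypothesis at level $n$.** The digits $d_0,\dots,d_{n-1}$ are fixed. There is a majorant $\mathsf a_n$ with $\|\mathsf a_n\|_{\kappa_n}\le\delta_n$. Every segment $S$ has a schedule $\bar S$, of length at most $M_n$, such that
$$\bar SS\in\mathcal U(\mathsf a_n)\quad\text{for every choice of the remaining digits.}$$

For $n=0$ and $S=S_F(t)$, take $\bar S=S_{-F}(t)$. In the interaction picture of the fields, $\bar SS$ is generated by conjugates of $H$ by product unitaries. Thus $\mathsf a_0=C\eta\mathsf h$ and $M_0=1$ suffice.

Assume the hypothesis at level $n$, and drop the subscript on $\delta,\sigma,\kappa$.

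**Step 1: applying a field without $H$.** Given $|x|\le1$, choose $t,t'\in[1,2]$ with $t'-t=x$. Then
$$\overline{S_F(t)}\,S_F(t')=Ue^{-ix(H+F)},\qquad U\in\mathcal U(\mathsf a_n).\tag{6}$$

Let $\Phi$ be Suzuki's formula for $F=(H+F)+(-H)$, and put $\Xi(z)=e^{izF}\Phi(z)$. For complex $z$, every partial product in $\Xi(z)$ has a generator $\prec C|z|\mathsf h$. The operator $i\Xi'(z)\Xi(z)^{-1}$ is a bounded linear combination of conjugates of $H$ and $F$ by these partial products. By Lemma 5, on a disc $|z|\le z_0$ of constant radius it is $\prec\mathsf h'$, for a fixed majorant with $\|\mathsf h'\|_{\kappa_0}\le C$.

This operator vanishes to order $p$ at zero. The Schwarz lemma, applied to each type, improves its majorant to $(|z|/z_0)^p\mathsf h'$. Hence $\Xi(h)\in\mathcal U(C\delta\mathsf h')$ for $0\le h\le\delta^s$.

Implement each factor of $\Phi(h)$ by Eq. (6), and move the errors to the right. Each error is conjugated by a partial product, so it lies in $\mathcal U(\mathsf a_n+(C\delta^s\mathsf h)\star\mathsf a_n)$. Thus, for $0\le h\le\delta^s$, a schedule of length $CM_n$ implements
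$$e^{-ihF}U,\qquad U\in\mathcal U(\mathsf a'),\qquad\|\mathsf a'\|_{\kappa-\sigma}\le C\delta.\tag{7}$$
The majorant $\mathsf a'$ does not depend on $h$, $F$, or the remaining digits.

**Step 2: addressed gates.** Let $R_j$ be any function of the level-$n$ label. Treat the label values one at a time. For each, write the required unitary as rotations about $X$, $Y$, $X$, and apply Lemma 8 with $\Theta=\Theta_n$. Here $J_1$ consists of the numbers (5) whose $n$-th digit encodes this label, and $J_0$ consists of the others.

This gives a product of $\delta^{-\mathcal O(s)}$ exponentials of $\hat X$ and $\hat Z$. On each qubit it is within $3\Lambda_n\delta$ of $R_j$. It therefore equals $R$ times a product unitary in $\mathcal U(\delta^{1-\mathcal O(s)}\mathsf h)$.

Split each exponential into $\lceil\delta^{-s}\rceil$ steps of the form (7). The schedule has length $\delta^{-\mathcal O(s)}M_n$. Moving its errors to the right conjugates each one by the ideal product of the preceding steps.

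Suppose $R$ is a Pauli operator. While a label in the colour class $\Gamma$ is being treated, this ideal product is within $2\delta^s$ of $\mathcal N$ on every qubit outside $\Gamma$. Indeed, on such a qubit the completed labels have produced a Pauli matrix up to error $3\Lambda_n\delta$, and Lemma 8 controls the current label. Part 1 of Lemma 6, with $\alpha=2\delta^s$, shows that the schedule implements $RU$ with
$$U\in\mathcal U(\mathsf b),\qquad\mathsf b=\delta^{-\mathcal O(s)}\Big(\delta\mathsf h+\sum_\Gamma(\mathsf a')^\Gamma\Big),\qquad\|\mathsf b\|_{\kappa-2\sigma}\le\delta^{1-\mathcal O(s)}.\tag{8}$$
The sum runs over colour classes. In particular, $\mathsf b$ does not depend on the vectors $\varphi_j$, so we are free to choose them in terms of $\mathsf b$.

For general $R$, use part 2 of Lemma 6 instead. Precede the gate by Eq. (6) with $F=0$. The result is $RUe^{-ixH}$, where $U$ is a product of $\delta^{-\mathcal O(s)}$ conjugates, by product unitaries, of the errors above. All its product-unitary conjugates thus share a majorant $\mathsf e_n$ with $\|\mathsf e_n\|_{1,3}\le\delta^{1-\mathcal O(s)}\le\delta^{1/2}$.

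**Step 3: a better inverse.** Apply Lemma 7 with $w=\lceil\sigma^{-1}\log(1/\delta)\rceil$, $\rho=\delta^s$, and
$$\mu_\tau=\left(\frac{(\mathsf a_n+\mathsf b)_\tau\,e^{(\kappa-2\sigma)\ell_0(\tau)}}{\|\mathsf a_n+\mathsf b\|_{\kappa-2\sigma}}\right)^s.$$
It gives vectors $\varphi_j$ with $2^m\le e^{C\sqrt w}\delta^{-2s}\le\delta^{-3s}$. This fixes the digits $d_n$.

Consider the directed Cayley graph of $\mathbb F_2^{2m}$ with the standard generators $e_1,\dots,e_{2m}$, and add a loop at every vertex. Take an Euler circuit that starts with the loop at $0$. Given a segment $S$, run $U_0=\bar SS$ on every loop. On every edge labelled $e_i$, run the schedule $Q(e_i)U_i$ from Step 2. The combined schedule begins with $S$, and we define the new $\bar S$ to be the rest of it.

The ideal gates multiply to the identity. The combined evolution is therefore the product of $Q(y)^{-1}U_iQ(y)$ over all $y\in\mathbb F_2^{2m}$ and $0\le i\le2m$, in circuit order. Use one fixed generator $E_i$ for each $U_i$. The concatenated generator $E$ satisfies
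$$E\prec\hat{\mathsf b}:=4^m(2m+1)(\mathsf a_n+\mathsf b),\qquad\|\hat{\mathsf b}\|_{\kappa-2\sigma}\le\delta^{1-\mathcal O(s)},$$
and
$$\int E=\sum_yQ(y)^{-1}\Big(\sum_i\int E_i\Big)Q(y).$$

By Eq. (4), $\int E\prec\mathsf c$, where $\mathsf c$ is $\hat{\mathsf b}$ restricted to the types with $\varphi(A(\tau))=0$. For types with $\ell_0\le w$ we use Lemma 7, and for the others we use $e^{-\sigma w}\le\delta$. Together these give
$$\|\mathsf c\|^s_{\kappa-3\sigma}\le2\delta^s\|\hat{\mathsf b}\|^s_{\kappa-2\sigma}.$$
By part 2 of Lemma 5, we may take $\mathsf a_{n+1}=\mathsf c+\hat{\mathsf b}\star\hat{\mathsf b}$. For $s$ below an absolute constant,
$$\|\mathsf a_{n+1}\|_{\kappa_{n+1}}\le\delta^{2-\mathcal O(s)}\le\delta_{n+1}.$$
This closes the induction. Finally, $M_{n+1}\le\delta_n^{-\mathcal O(s)}M_n$ and $\prod_{i<n}\delta_i\ge\delta_n^2$, so $M_n\le\delta_n^{-\mathcal O(s)}$. Step 2 then gives the stated gates and lengths. ∎

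## Appendix C: A Heisenberg-limited algorithm with global control

In this appendix $\|\cdot\|_\kappa$ means $\|\cdot\|_{1,\kappa}$. The letter $s$ refers only to the constant chosen in Proposition 9.

### C.1 A long-lived Ramsey signal

A *layout* of radius $r\ge k$ and volume $V$ consists of:

- a basis $|0\rangle,|1\rangle$ for each qubit;
- a family of *cells*, each of at most $V$ qubits, at pairwise distance at least $r$;
- at most one *probe* qubit in each cell, whose ball of radius $r$ lies in that cell.

We define types with respect to these bases. This is allowed because the bounds on $H(\mathbf u)$ and on the gate errors hold in every product basis.

Let $n_j=|1\rangle\langle1|_j$ and $q=2V$. Set
$$Q=\sum_{j\text{ a probe}}n_j+2\sum_{j\text{ in a cell, not a probe}}n_j,\qquad R=e^{-2\pi iQ/q}.$$
Suppose the address $g_n(j)$ determines the basis and the role of qubit $j$. For $0<\lambda\le\eta$, Proposition 9 implements the *cycle*
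$$\mathcal W=\big(RUe^{-i\lambda H(\mathbf u)}\big)^q.$$

Since $R^q=1$, the cycle is the ordered product of $R^{-l}Ue^{-i\lambda H(\mathbf u)}R^l$ for $0\le l<q$. It has a generator $E_0(y)$, which we extend with period one, satisfying
$$E_0(y+1/q)=R^{-1}E_0(y)R,\qquad E_0\prec\mathsf d_0:=q(C\lambda\mathsf h+\mathsf e_n).\tag{9}$$
A bar will denote the average over $y\in[0,1]$. Then
$$\bar E_0-\lambda\sum_{l<q}R^{-l}H(\mathbf u)R^l\prec q\mathsf e_n.\tag{10}$$
Put $\mu=\|\mathsf d_0\|_3$.

**Lemma 10.** *Let $L\ge1$ be an integer and $K=(17L)^2$. If $\ell=\ell_0$, one may instead take $K=e(17N)^2$. Suppose $K\mu\le1/24$. Then $\mathcal W=\mathcal Y\Psi\mathcal Y^{-1}$, where $\Psi$ is generated by $\bar E_L+B_L(y)$, and $\bar E_L$ is constant in $y$ and commutes with $R$. All these operators are holomorphic on $\mathbb D$, with Hermitian generators for real $\mathbf u$. They have majorants with the following bounds on $\|\cdot\|_2$:*

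| $\bar E_L$ | $\bar E_L-\bar E_0$ | $B_L$ | generator of $\mathcal Y$ |
|---|---|---|---|
| $2\mu$ | $24K\mu^2$ | $2^{1-L}\mu$ | $4\mu$ |

*Proof—* Given $E_i$, let $B_i=E_i-\bar E_i$, and let $A_i$ be the periodic primitive of $B_i$ with mean zero. If $B_i\prec\mathsf v_i$, then $A_i(y)\prec\mathsf v_i$ for every $y$. Write the propagator of $E_i$ as $\Psi_i(y)=e^{-iA_i(y)}\Psi_{i+1}(y)e^{iA_i(0)}$. The generator of $\Psi_{i+1}$ is
$$E_{i+1}=\bar E_i+\big(e^{iA_i}E_ie^{-iA_i}-E_i\big)-\int_0^1\big(e^{izA_i}B_ie^{-izA_i}-B_i\big)dz.$$
The symmetry in Eq. (9) passes to $B_i$, to $A_i$ by uniqueness, and to $E_{i+1}$. Hence every $\bar E_i$ commutes with $R$.

If $\bar E_i\prec\mathsf d_i$, Lemma 5 gives $E_{i+1}-\bar E_i\prec\mathsf w_i:=\mathsf v_i\star(\mathsf d_i+2\mathsf v_i)$. We may take $\mathsf v_0=2\mathsf d_0$, $\mathsf d_{i+1}=\mathsf d_i+\mathsf w_i$ and $\mathsf v_{i+1}=2\mathsf w_i$.

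Measure $\mathsf d_i,\mathsf v_i$ at $\kappa=3-i/L$, and $\mathsf w_i$ at $\kappa=3-(i+1)/L$. By induction their norms are at most
$$2\mu,\qquad2^{1-i}\mu,\qquad12K\mu^22^{-i}\le2^{-i-1}\mu,$$
respectively. Summing these bounds proves the lemma, with $\mathcal Y=e^{-iA_0(0)}\cdots e^{-iA_{L-1}(0)}$.

For the alternative $K$, use Lemma 5 with $\sigma=1/N$. Since $\ell_0\le N$, we have $\|\cdot\|_3\le e\|\cdot\|_{3-1/N}$. Every step can then be measured at $\kappa=3$. ∎

Fix a probe $j$. On its cell, let $|g\rangle$ be the all-zero state of the layout, and let $|e\rangle$ be that state with $j$ flipped. Put $O=|g\rangle\langle e|$, acting as the identity outside the cell. Let $H_j(\mathbf u)$ be the sum of the terms of $H(\mathbf u)$ that contain $j$. Finally, let $\zeta$ be the maximum of $e^{-2\ell(\tau)}$ over types with $\ell_0(\tau)>r$, or zero if there are none.

**Lemma 11.** *Under the hypothesis of Lemma 10 there is a holomorphic function $\Omega$ on $\mathbb D$, real for real $\mathbf u$, with $|\Omega|\le4\mu$ and*
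$$\Big|\Omega-q\lambda\big(\langle e|H_j|e\rangle-\langle g|H_j|g\rangle\big)\Big|\le2\big(q\|\mathsf e_n\|_3+24K\mu^2\big).\tag{11}$$
*For real $\mathbf u$ and every integer $m\ge1$,*
$$\|\mathcal W^{-m}O\mathcal W^m-e^{-im\Omega}O\|\le16V\mu+4V\mu m(\zeta+2^{-L}).\tag{12}$$

*Proof—* Write $M=\bar E_L$, and call $\tau$ *short* if $\ell_0(\tau)\le r$. A short type containing $j$ lies in the cell. Define
$$\Omega=\sum_{\tau\ni j\text{ short}}\big(\langle e|M_\tau|e\rangle-\langle g|M_\tau|g\rangle\big).$$
The bound on $|\Omega|$ and Eq. (11) follow from Lemma 10 and Eq. (10), because $R$ is diagonal.

Each $M_\tau$ commutes with $R$. If a short type meets our cell, it meets no other cell, so $M_\tau$ commutes with the factor of $R$ on our cell. There $Q$ takes values in $\{0,\dots,q-1\}$. The values $0$ and $1$ belong only to $|g\rangle$ and $|e\rangle$. Consequently
$$[M_\tau,O]=O\otimes\big(\langle g|M_\tau|g\rangle-\langle e|M_\tau|e\rangle\big),$$
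where the matrix elements are operators on the exterior. They are equal if $j\notin\tau$. The short types therefore contribute exactly $-\Omega O$ to $[M,O]$.

The other types contribute at most $4V\mu\zeta$ in norm. Also $\int_0^1\|[B_L,O]\|dy\le4V\mu2^{-L}$. Integrating the Heisenberg equation over $m$ periods gives
$$\|\Psi^{-m}O\Psi^m-e^{-im\Omega}O\|\le4V\mu m(\zeta+2^{-L}).$$
In the same way, conjugation by $\mathcal Y^{\pm1}$ changes $O$ by at most $8V\mu$. This proves Eq. (12). ∎

### C.2 The learning algorithm

For each term $a$, choose a qubit $j_a$ in its support $S_a$. Let $B_a$ be the ball of radius one about $j_a$, which contains every term through $j_a$. For $z\in\{\pm1\}^{B_a}$, say that a layout *serves* $(a,z)$ if two conditions hold:

- $j_a$ is a probe;
- for each $i\in B_a$, the state $|0\rangle_i$ is the $z_i$-eigenvector of the $i$-th factor of $P_a$, or of $Z$ if that factor is the identity.

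Choose a family of $n_{\rm lay}$ layouts, with common parameters, that serves all $\mathcal O(N)$ pairs. Assign one layout to each pair, and let $\Omega_{a,z}$ be the frequency of $j_a$ in it. With $z^S=\prod_{i\in S}z_i$, define the known map
$$\mathcal F_a(\mathbf u)=-\frac{1}{2q\lambda}\,2^{-|B_a|}\sum_zz^{S_a}\,\Omega_{a,z}(\mathbf u).\tag{13}$$

**Algorithm 12.** Let $m_*=2^I$ be the least power of two exceeding $C/(q\lambda\epsilon)$, with $C$ large.

1. For each layout and each $i=0,\dots,I$, repeat the following $\mathcal O(\log N+I-i+1)$ times, for each of the probe observables $X$ and $Y$ of the layout basis.
   - Use an addressed gate to prepare the probes in $(|0\rangle+|1\rangle)/\sqrt2$ and the other qubits in $|0\rangle$.
   - Run $2^i$ cycles.
   - Use an addressed gate and a computational basis measurement to measure the chosen observable on the probes, and the layout basis elsewhere.
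2. For each pair $(a,z)$ and each $i$, estimate $\langle(X_{j_a}+\mathrm iY_{j_a})\Pi\rangle=2\langle O\rangle$, where $\Pi$ projects the rest of the cell onto zero.
3. Start with $\tilde\Omega_{a,z}=0$. For $i=0,\dots,I$, move it to the nearest value for which $e^{-\mathrm i2^i\tilde\Omega_{a,z}}$ has the measured phase.
4. Insert these estimates in Eq. (13) to obtain $\tilde{\mathcal F}$. Return $\tilde{\mathbf u}\in[-1,1]^{N_p}$ minimizing $\|\mathcal F(\tilde{\mathbf u})-\tilde{\mathcal F}\|_\infty$.

**Lemma 13.** *Suppose $g_n$ determines the bases and roles in all layouts, and*
$$V\mu\le\tfrac1{200},\qquad K\mu\le\tfrac1{24},\qquad q\|\mathsf e_n\|_3+24K\mu^2\le\tfrac12q\lambda,\qquad m_*(\zeta+2^{-L})\le1.\tag{14}$$
*Then Algorithm 12 achieves $\mathbb E\|\tilde{\mathbf u}-\mathbf u\|_\infty^2\le\epsilon^2$ at cost*
$$T=\mathcal O\Big(\frac{n_{\rm lay}\,\delta_n^{-C_0s}\log N}{\lambda\epsilon}\Big).\tag{15}$$

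*Proof—* We first show that $\mathcal F$ is stably invertible. For a layout serving $(a,z)$, the energy difference in Eq. (11) is $-2\sum_bu_bz^{S_b}$. The sum runs over the terms through $j_a$ that are diagonal in the chosen axes. These include $P_a$ and have distinct supports. Orthogonality of the characters $z^S$ and Eq. (14) give
$$|\mathcal F_a(\mathbf u)-u_a|\le\tfrac12\qquad\text{on }\mathbb D.$$
Apply Cauchy's estimate on the discs $\{\mathbf u+x\mathbf v:|x|<1\}\subset\mathbb D$, for $\mathbf u\in[-1,1]^{N_p}$ and $\|\mathbf v\|_\infty=1$. It shows that $\mathcal F-\mathrm{id}$ is $\frac12$-Lipschitz on the real cube. Hence
$$\|\tilde{\mathbf u}-\mathbf u\|_\infty\le2\|\mathcal F(\tilde{\mathbf u})-\mathcal F(\mathbf u)\|_\infty\le4\|\tilde{\mathcal F}-\mathcal F(\mathbf u)\|_\infty\le\frac2{q\lambda}\max_{a,z}|\tilde\Omega_{a,z}-\Omega_{a,z}|.$$

Next we bound the frequency errors. The ideal initial state has $\langle O\rangle=1/2$. A preparation or measurement error changes a norm-one operator on a cell by at most $2V\|\mathsf e_n\|_3\le2V\mu$. Together with Eq. (12), this puts the mean signal after $m\le m_*$ cycles within $48V\mu<1/4$ of $e^{-\mathrm im\Omega}$.

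Say that stage $i$ succeeds if all its empirical signals are within $1/4$ of their means. By Hoeffding's inequality and a union bound, it fails with probability at most $8^{i-I-1}$. On success every phase is correct to within $\pi/6$.

If stages $0,\dots,i$ succeed, every frequency error is at most $2^{-i}\pi/6$. Indeed, the correct candidate is within $2^{-i}\pi/2$ of the previous estimate, while candidates are $2^{-i}\cdot2\pi$ apart. For $i=0$ this uses $|\Omega|\le1$.

Stage $i$ never moves an estimate by more than $2^{-i}\pi$. A first failure at stage $i$ therefore leaves a final error $\mathcal O(2^{-i})$. It follows that
$$\mathbb E\max_{a,z}|\tilde\Omega_{a,z}-\Omega_{a,z}|^2=\mathcal O\Big(4^{-I}+\sum_{i\le I}8^{i-I}4^{-i}\Big)=\mathcal O(m_*^{-2}),$$
which gives the claimed accuracy.

Each layout uses $\mathcal O(m_*\log N)$ cycles. A cycle consists of $q$ schedules from Proposition 9, and each experiment adds two more. This gives Eq. (15). ∎

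### C.3 Formal statement and proof of Theorem 1

**Theorem 14.** *Fix $k,\Delta$ and $\gamma\in(0,1]$, and also $D,\xi$ in the lattice case. There are constants $\nu,C$, depending only on these, with the following property. For every list $\{P_a\}$ there is a profile $\omega$ such that, for every $\epsilon\in(0,1/2)$, non-adaptive experiments as in Definition 3 achieve*
$$\mathbb E\|\tilde{\mathbf u}-\mathbf u\|_\infty^2\le\epsilon^2\qquad\text{for all }\mathbf u\in[-1,1]^{N_p},$$
*at any one of the following costs:*

- *(a) $T=\mathcal O(N^C\epsilon^{-1})$;*
- *(b) $T=\mathcal O(\epsilon^{-1}\log^C(1/\epsilon)\log N)$ for lattice Hamiltonians;*
- *(c) $T=\mathcal O(\epsilon^{-1-\gamma}\log N)$.*

*Proof—* Choose $s\le\min(s_0,\gamma/(24C_0))$. The address $g_n(j)$ has three parts, each taking at most $\delta_n^{-s/3}$ values:

1. the index $j$ if $N\le\delta_n^{-s/3}$, and nothing otherwise;
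2. on a lattice, the coordinates of $j$ modulo the largest power of two whose $D$-th power is at most $\delta_n^{-s/3}$;
3. the basis and role of $j$ in each of the constantly many layouts of case (c).

The third part fits if $\delta_0$ is small enough. None of the addresses depends on $\epsilon$. Proposition 9 now fixes $\nu$ and $\omega$.

We may assume that $\epsilon$ is below any given constant. It remains to satisfy Eq. (14) in each case. Below, $c>0$ is a small constant.

**(a)** Use one layout for each pair $(a,z)$, with a single cell containing all qubits. Take $V=N$ and $r=\max(N,k)$, so that $\zeta=0$. Set $K=e(17N)^2$, $L=I$ and $\lambda=cN^{-3}$.

Let $n$ be least with $\delta_n^{1/2}\le\lambda/4$ and $N\le\delta_n^{-s/3}$. Then $\mu\le Cq\lambda$, and Eq. (14) holds for small $c$. The quantities $n_{\rm lay}$, $1/\lambda$ and $1/\delta_n$ are polynomial in $N$ and independent of $\epsilon$. Equation (15) gives (a).

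**(b)** Take $r=L=\lceil3\log_2(1/\epsilon)\rceil$ and $K=(17L)^2$. Let $r'$ be a power of two in $(3r\xi,6r\xi]$. For each coset of $r'\mathbb Z^D$, the cells are the cubes of $\ell_\infty$-radius $r\xi$ about its points, intersected with the box. The centres that lie in the box are the probes.

Use all $r'$-periodic assignments of signed Pauli axes on the cubes of radius $\xi$ about the centres, and the computational basis elsewhere. These layouts serve every pair, with $V,n_{\rm lay}=\mathcal O(r^D)$.

Set $\lambda=c/(LV)^2$. Let $n$ be least with $\delta_n^{1/2}\le\lambda/4$ and $(r')^D\le\delta_n^{-s/3}$. Again $\mu\le Cq\lambda$, which gives the first three conditions of Eq. (14). The fourth holds because $\zeta+2^{-L}\le2\epsilon^3$ and $m_*=\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$. Both $1/\lambda$ and $1/\delta_n$ are polynomial in $r$, so Eq. (15) gives (b).

**(c)** Take the constant radius $r=\lceil24k/\gamma\rceil$. Colour the qubits with $\mathcal O(1)$ colours so that qubits of equal colour are more than $3r$ apart. For each colour, take its qubits as probes and their balls of radius $r$ as cells. Each probe needs only $\mathcal O(1)$ basis choices, and different probes run through theirs in parallel. Thus $V,n_{\rm lay}=\mathcal O(1)$.

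Set $\lambda=\epsilon^{\gamma/2}$, $L=\lceil2\log_2(1/\epsilon)\rceil$ and $K=(17L)^2$. Let $n$ be least with $\delta_n\le\epsilon^8$, so that $\delta_n\ge\epsilon^{12}$. In Lemmas 10, 11 and 13, use the size function
$$\ell=\ell_0+\frac{\ln(1/\epsilon)}{r}\min(\ell_0,r).$$
In the corresponding norms,
$$\|\mathsf h\|_3\le C\epsilon^{-3k/r}\le C\epsilon^{-\gamma/8},\qquad\|\mathsf e_n\|_3\le\epsilon^{-3}\delta_n^{1/2}\le\epsilon,\qquad\zeta\le\epsilon^2.$$
Hence $\mu=\mathcal O(\epsilon^{3\gamma/8})$, $K\mu^2=o(\lambda)$ and $m_*=\mathcal O(\epsilon^{-1-\gamma/2})$. All of Eq. (14) holds for small $\epsilon$. Equation (15) gives $T=\mathcal O(\epsilon^{-1-\gamma/2-12C_0s}\log N)$, which proves (c). ∎

## Appendix D: Absence of the Heisenberg limit with fewer global controls

Here an experiment may use any initial state, including one entangled with idle ancillas, and any final measurement. Experiments may depend on earlier outcomes. The total evolution time is at most $T$ for every sequence of outcomes.

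**Theorem 15.** *Achieving RMS error at most $\epsilon$ in every parameter, for all $\mathbf u$, requires $T=\Omega(\epsilon^{-2})$ in each of the following cases, whatever the control waveforms.*

1. *The only control Hamiltonian is a fixed sum of single-qubit operators, and $\{P_a\}$ contains $X_1,Y_1,Z_1$.*
2. *The control Hamiltonians are $\sum_jX_j$, $\sum_jY_j$ and $\sum_jZ_j$, and $\{P_a\}$ contains $XX,YY,ZZ$ on the pairs $(1,2)$ and $(2,3)$.*

*Proof—* For small $\epsilon$ we construct admissible Hamiltonians $H_\pm$ with three properties:

- some coefficient differs between them by at least $8\epsilon$;
- $\|H_+-H_-\|\le C\epsilon$;
- $H_+=WH_-W^\dagger$ for a unitary $W$ that commutes with every control and satisfies $\|W-1\|\le C\epsilon$.

In case 1, choose axes on qubit 1 so that its control field is proportional to $Z$. Take $H_\pm=\cos\theta\,X_1\pm\sin\theta\,Y_1$ with $\theta=8\epsilon$, and $W=e^{-i\theta Z_1}$. In the original axes, some coefficient differs by at least $2\sin\theta/\sqrt3\ge8\epsilon$.

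In case 2, take
$$H_\pm=(\tfrac12\pm4\epsilon)\,\vec\sigma_1\cdot\vec\sigma_2+(\tfrac12\mp4\epsilon)\,\vec\sigma_2\cdot\vec\sigma_3,\qquad\vec\sigma_i\cdot\vec\sigma_j=2\,\mathrm{SWAP}_{ij}-1.$$
Both equal the identity on the spin-$3/2$ subspace of the three qubits. Its complement is a spin-$1/2$ tensored with a multiplicity qubit, on which the two swaps act as $(Z\pm\sqrt3X)/2$. There $H_\pm=Z\pm8\sqrt3\,\epsilon X-1$. Take $W$ to be the rotation of the multiplicity qubit, through an angle $\mathcal O(\epsilon)$, that maps $H_-$ to $H_+$. It commutes with all uniform fields.

Now consider an experiment of duration $t$, with evolutions $U_\pm$. Duhamel's formula gives $\|U_+-U_-\|\le C\epsilon t$. The identity $U_+=WU_-W^\dagger$ gives $\|U_+-U_-\|\le C\epsilon$. The purified output states therefore have overlap at least
$$1-C\epsilon^2\min(t,1)^2\ge e^{-C'\epsilon^2t}.$$
The Bhattacharyya coefficient $\sum_o\sqrt{p_+(o)p_-(o)}$ of any measurement is at least this overlap. Conditioning on successive outcomes shows that the coefficient for the whole record is at least $e^{-C'\epsilon^2T}$.

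By Chebyshev's inequality, an estimator with RMS error $\epsilon$ distinguishes $H_+$ from $H_-$ with error probability at most $1/16$ under each. The coefficient is then at most $1/2$. Hence $T\ge(\ln2)/(C'\epsilon^2)$. ∎
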